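# Minimal Bandwidth Is Inapproximable for Symbolic Output-Feedback Control of Recurrence Tasks under Unacknowledged Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic methods for Networked Control Systems (NCS) transmit quantized measurements without task-specific compression. We ask how much of this bandwidth an algorithm can save. A finite non-deterministic plant with $p\ge2$ output values must visit a target set infinitely often. A finite-state encoder, which sees only the outputs, is connected to a finite-state controller by a link that may drop up to $N\ge1$ successive packets and gives no acknowledgements. If the task is feasible, packets with $p^{N+1}$ values suffice, because they can hold the last $N+1$ measurements. We prove, for every $p$ and $N$, that it is undecidable whether the least sufficient number of values is $2$ or $p^{N+1}$, even under the promise that it is one of the two. The same holds for encoders and controllers with unbounded memory, provided that the time between visits must be bounded. It also holds for a fixed stable scalar linear plant with bounded disturbance, when the task is a Büchi automaton reading quantized states and inputs. In contrast, if the encoder also sees the applied inputs, the minimal bit rate can be approximated within a factor $(N+1)^2$, whatever $p$ is. The negative results do not cover pure safety tasks.

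## 1 Introduction

In a Networked Control System (NCS), measurements reach the controller through a digital link that has limited bandwidth and loses packets. Borri, Pola and Di Benedetto [1] showed how to design finite-state controllers that enforce formal specifications over such links. Related constructions handle temporal logic specifications [2] and have been implemented [3]. In these works the content of the packets is fixed in advance. In [1], a measurement with $p$ possible values is encoded in $\lceil\log_2p\rceil$ data bits, and $N$ successive dropouts multiply the worst-case delay by $N+1$. A task may need far less information than this, so it is natural to ask for a procedure that also designs the encoder and comes close to the least possible bandwidth.

For stabilization and invariance, the least bandwidth is described by data-rate theorems [4, 5, 6]. Estimation over finite-state erasure channels is studied in [7], and the role of acknowledgements in linear quadratic control in [8]. For logic specifications, designing an encoder together with a controller is a problem of distributed synthesis. Such problems are decidable when information is hierarchical and undecidable in general [9, 10, 11], even if the specification cannot mention the messages [12]. These results concern architectures whose links are given. They leave open whether the capacity needed on a link can be approximated, because a reduction that fills a link with prescribed traffic may fail as soon as one bit is added. Decidability over unreliable links is characterized in [13] with acknowledgements and in [14] without them. There, messages have unbounded size and both processes produce outputs. In our setting only the controller acts on the plant, and the problem with unbounded messages is decidable.

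This paper contributes the following results, for finite plants, finite-state designs and the task of visiting a target infinitely often.

– *Inapproximability over the whole range.* If the encoder sees only the plant outputs, no algorithm distinguishes plants that need one bit per packet from plants that need all $(N+1)\log_2p$ bits (Theorem 1). A gap from one bit to $\log_2p$ bits remains when dropouts are arbitrarily rare (Corollary 2).

– *Approximability with side information.* If the encoder also sees the applied inputs, the minimal bit rate can be approximated within a factor $(N+1)^2$ (Theorem 2).

– *A fixed linear plant.* The negative result holds for a stable scalar plant with bounded disturbance, when the specification is an automaton that constrains both states and inputs (Theorem 3).

The reduction rests on the undecidability of emptiness for probabilistic automata [15] and on its gap version [16, 17]; see [18] for an exposition. We adapt those constructions so that the automata are monotone. We also use the index problem of one-way communication [19], and the splitting of a population of tokens against an adversary, an idea found in [20] and related to population control [21]. The new step is to turn a rejection probability into a bit rate, in a way that spare bandwidth cannot circumvent.

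Section 2 fixes notation and Section 3 states the problem. Section 4 develops monotone automata, which Section 5 uses to prove the main result. Section 6 treats encoders with side information, Section 7 treats the linear plant, and Section 8 concludes. The Appendix states three known facts used in the proofs.

## 2 Notation and preliminary definitions

*Notation.* We write $[a;b]$ for the set of integers from $a$ to $b$, $\Gamma^*$ for the set of finite words over $\Gamma$, and $|w|$ for the length of a word. Products of ordered sets, including $\{0,1\}^r$, carry the componentwise order.

*Preliminary definitions.* Following [22], a *system* $S=(X,X_0,U,\longrightarrow,Y,H)$ consists of states, initial states, inputs, a transition relation, outputs and an output map $H:X\to Y$. Here all these sets are finite and non-empty, and every state has a successor under every input. A *deterministic Büchi automaton* is a complete deterministic finite automaton that accepts an infinite word if its run visits accepting states infinitely often.

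## 3 Networked Control Systems and Bandwidth Problem

The loop runs in sampling periods $t=0,1,\dots$ and has four components.

**Plant.** The plant is a system $S$ with $|Y|=p\ge2$. It starts at $x_0\in X_0$, displays $y_t=H(x_t)$, and moves to any $u_t$-successor $x_{t+1}$ of $x_t$.

**Encoder.** In each period the encoder sends a packet $c_t$ from an alphabet of $q$ symbols. The bit rate is $\log_2q$.

(A.1) The encoder observes only the outputs: $c_t=E(y_0\dots y_t)$.

**Network.** The controller receives $\tilde c_t=c_t$ if $d_t=1$, and $\tilde c_t=\bot$ if $d_t=0$. For a given $N\ge1$, the delivery sequence $(d_t)$ is arbitrary subject to the following condition.

(A.2) At most $N$ successive packets are dropped.

**Controller.** The controller applies the input $u_t=C(\tilde c_0\dots\tilde c_t)$.

An *execution* is a sequence of these signals consistent with the rules above. The pair $(E,C)$ is *symbolic* if both maps are computed by finite-state machines. It *enforces* a target $Z\subseteq X$ if every execution visits $Z$ infinitely often. It does so *with bounded gaps* if, for some $\Delta$, every $\Delta$ successive periods of every execution contain a visit. Safety constraints can be added by sending violations to an absorbing set outside $Z$.

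**Problem 1.** Given $S$ and $Z$, find the least $q$, denoted $q^*$, for which a symbolic pair enforces $Z$. If there is none, $q^*=\infty$.

Throughout the paper we set
$$\bar q=p^{N+1}.$$
The *full encoder* sends the last $N+1$ outputs and uses $\bar q$ symbols. With this encoder, the controller knows the entire output history whenever a packet arrives.

**Proposition 1.**

a) It is decidable whether a given symbolic pair enforces $Z$. If it does, the gaps are bounded.

b) If some pair, symbolic or not, enforces $Z$, then $q^*\le\bar q$. It is decidable whether $q^*<\infty$.

*Proof.* a) The closed loop, together with a counter of successive dropouts, is a finite graph without dead ends. The pair enforces $Z$ exactly when no reachable cycle avoids $Z$. In that case a reachable path that avoids $Z$ cannot repeat a node.

b) A controller served by the full encoder can compute every packet that another encoder would have delivered. We may therefore fix the full encoder. What remains is a finite game of one player with partial observation, to which Fact 3 in the Appendix applies. ∎

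## 4 Monotone Automata and Populations

This section prepares the reduction. We first construct probabilistic automata with an order property. We then show that, for these automata, random coins can be replaced by a game.

**Definition 1.** A *monotone automaton* $A=(V,v_0,\Gamma,r,\delta,F)$ consists of a finite partially ordered set $V$, an initial state $v_0$, a finite alphabet $\Gamma$, a number $r\ge1$ of coins, an upward closed set $F\subseteq V$, and a map
$$\delta:V\times\Gamma\times\{0,1\}^r\to V$$
that is nondecreasing in its first and third arguments.

Let $\Pr(v,w)$ be the probability that the run from $v$ on $w$ ends in $F$, when all coins are independent and fair. Put $\Pr(w)=\Pr(v_0,w)$. Running two copies with the same coins shows that $\Pr(v,w)$ is nondecreasing in $v$.

The next lemma refers to Post's Correspondence Problem (PCP), recalled in Fact 1. Its proof follows the binary automaton of [23], the equality test of [15] and the amplification of [17], arranged so as to preserve the order.

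**Lemma 1.** From a PCP instance $\mathcal I$ and an integer $k\ge1$ one can compute a monotone automaton, in which no transition leaves $F$, such that:

a) if $\mathcal I$ has a solution, then $\sup_w\Pr(w)=1$;

b) otherwise, $\Pr(w)\le2^{-k}$ for every $w$.

*Proof.* Let $\mathcal I$ consist of the morphisms $\varphi_1,\varphi_2:\Gamma_0^*\to\{0,1\}^*$. Replacing $0$ by $10$ and $1$ by $11$, we may assume that every non-empty image begins with $1$. Let $L\ge1$ bound the lengths of the images of letters.

*Step 1: comparing two probabilities.* For $j=1,2$, let $R_j$ have states $0<1$, initial state $0$ and accepting state $1$. On a letter $a$ it processes each digit $\eta$ of $\varphi_j(a)$ in turn, replacing its state $v$ by the majority of $v$, $\eta$ and a fresh coin. This operation is monotone, and it changes the acceptance probability from $\chi$ to $(\chi+\eta)/2$. If $\varphi_j(w)=\eta_1\dots\eta_n$, the acceptance probability is therefore
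$$\chi_j(w)=\sum_{i=1}^n\eta_i2^{i-n-1}<1.$$
For $n>0$ this is an odd multiple of $2^{-n}$, so $\chi_j(w)$ determines $\varphi_j(w)$. Hence $\varphi_1(w)\ne\varphi_2(w)$ implies $|\chi_1(w)-\chi_2(w)|\ge2^{-L|w|}$.

Let $R_0$ store two bits, initially $(0,1)$, and accept in $(1,1)$. Each letter sets the first bit to $1$ and replaces the second by its conjunction with $2L$ fresh coins. The acceptance probability $z(w)$ is $0$ for the empty word and $4^{-L|w|}$ otherwise.

Monotone automata can be run in parallel on disjoint coins, with acceptance given by a positive Boolean formula, and the result is again monotone. Using an independent copy for each occurrence, define
$$A^+=(R_1\wedge R_2)\vee(R_1\wedge R_2)\vee R_0,\qquad A^-=(R_1\wedge R_1)\vee(R_2\wedge R_2).$$
Their acceptance probabilities $\alpha$ and $\beta$ satisfy $1-\alpha=(1-\chi_1\chi_2)^2(1-z)$ and $1-\beta=(1-\chi_1^2)(1-\chi_2^2)$. Thus
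$$\alpha-\beta=z(1-\chi_1\chi_2)^2-(\chi_1-\chi_2)^2 .$$
It follows that $\alpha(w)>\beta(w)$ if and only if $w$ is a solution of $\mathcal I$.

*Step 2: amplification.* The final automaton has alphabet $\Gamma=\Gamma_0\cup\{\sharp,\flat\}$. It stores states of $A^+$ and $A^-$, two bits $\lambda^+,\lambda^-$ that are initially $1$, and a status $s\in\{-1,0,1\}$ that is initially $0$. It accepts when $s=1$. The transitions are as follows.

- A letter of $\Gamma_0$ advances $A^+$ and $A^-$ on disjoint coins. The coins given to $A^-$ are first complemented.
- The letter $\sharp$ sets $\lambda^+$ to $0$ unless $A^+$ is accepting, and sets $\lambda^-$ to $0$ unless $A^-$ is accepting. It then resets $A^+$ and $A^-$.
- The letter $\flat$ can change $s$ only when $s=0$. In that case it sets $s=-1$ if $\lambda^-=1$, and it sets $s=1$ if $\lambda^-=0$, $\lambda^+=1$ and $k$ fresh coins all equal $1$. In every case it then resets $A^+$, $A^-$, $\lambda^+$ and $\lambda^-$.

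Reverse the order on $\lambda^-$ and on the states of $A^-$, and keep the order on the other components. Each transition is then nondecreasing in the state and in the coins.

Call a segment $w_1\sharp\dots w_n\sharp w'\flat$, with $w_i,w'\in\Gamma_0^*$, a *trial*. Every word is a sequence of trials followed by a suffix without $\flat$. A trial started with $s=0$ ends with $s=-1$ or $s=1$ with respective probabilities
$$P_-=\prod_i\beta(w_i),\qquad P_+=2^{-k}(1-P_-)\prod_i\alpha(w_i).$$
If $\mathcal I$ has no solution, then $P_+\le2^{-k}P_-$ in every trial. Weight this inequality by the probability that the trial starts with $s=0$, and sum over the trials. The probability of ending with $s=1$ is then at most $2^{-k}$ times that of ending with $s=-1$, which proves b).

If $w$ is a solution, repeat the trial $(w\sharp)^n\flat$ with $n\ge1$. As the number of repetitions grows, the acceptance probability tends to $P_+/(P_++P_-)$. Since $\alpha(w)>\beta(w)$, this ratio tends to $1$ as $n\to\infty$, which proves a). ∎

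**Definition 2.** In the *population game* of $A$, a finite set $I$ of tokens starts at $v_0$. Each step has three stages.

1. A common letter $a\in\Gamma$ is chosen, and each token $i$ makes a *proposal* $\zeta_i\in\{0,1\}^r$.
2. An adversary chooses a permutation $\sigma_v$ of $\{0,1\}^r$ for each $v\in V$.
3. Each token $i$ moves from its state $v$ to $\delta(v,a,\sigma_v(\zeta_i))$.

Let $n_v(\xi)$ count the tokens at $v$ with $\sigma_v(\zeta_i)=\xi$. The *sorting rule* chooses $\sigma_v$ so that $n_v$ is nonincreasing in the lexicographic order, breaking ties in a fixed way. It uses no knowledge of future letters.

**Lemma 2.** Let $w=a_1\dots a_n$ be the word played.

a) If each of the $2^{rn}$ sequences of proposals is used by equally many tokens, then exactly $|I|\Pr(w)$ tokens end in $F$, whatever the permutations are.

b) Under the sorting rule, at most $|I|\Pr(w)$ tokens end in $F$, however letters and proposals are chosen.

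*Proof.* a) Fix the permutations of all steps. The coins used before step $t$ determine the state of a token, so together with the coins of step $t$ they determine its proposal at that step. Sequences of proposals thus correspond bijectively to sequences of coins.

b) Put $\psi_t(v)=\Pr(v,a_{t+1}\dots a_n)$. The function $\xi\mapsto\psi_t(\delta(v,a_t,\xi))$ is nondecreasing on $\{0,1\}^r$ and has mean $\psi_{t-1}(v)$. The counts $n_v$ at step $t$ are nonincreasing, because the lexicographic order extends the componentwise order. Harris' inequality (Fact 2) gives
$$\sum_\xi n_v(\xi)\,\psi_t(\delta(v,a_t,\xi))\le\psi_{t-1}(v)\sum_\xi n_v(\xi).$$
Hence the sum of $\psi_t$ over the positions of the tokens after step $t$ is nonincreasing in $t$. At $t=0$ it equals $|I|\Pr(w)$, and at $t=n$ it counts the tokens in $F$. ∎

## 5 Inapproximability of the Minimal Bandwidth

We now build a plant from a PCP instance $\mathcal I$. Time is divided into frames, which the controller groups into rounds. A dropout marks a frame, and the controller must reproduce the data of that frame one round later. The encoder does not know which frame was marked, so each frame acts as a token in a population game. The obligation is waived if the token is accepted. The required bit rate is therefore governed by the fraction of rejected tokens. An additional test, the audit, limits the controller's ability to play different words for different tokens.

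Let $U=Y=[0;p-1]$ and $b=\lceil\log_2p\rceil$. A *group* is a block of $N+1$ successive periods. By (A.2), every group contains a delivery. Choose the following parameters in order.

1. Take $k\ge2$ such that $\varepsilon=2^{-k}$ and $\theta=1-2\varepsilon$ satisfy $\bar q^{\,\theta}>\bar q-1$. Let $A$ be the automaton of Lemma 1, and put $\Gamma'=\Gamma\cup\{\mathsf{end}\}$.

2. Take $\gamma\ge1$ such that
$$\bar q^{\,\gamma}>(\bar q-1)^{\gamma+b},\tag{1}$$
and put $G=[1;(N+1)\gamma]$.

3. Take $\ell_1$ and a surjection from $U^{(N+1)\ell_1}$ onto $\Gamma'\times\{0,1\}^r$. Take $\ell_2$ and a surjection from $Y^{(N+1)\ell_2}$ onto the set of pairs $(\pi,\sigma)$, where $\pi:G\times\Gamma'\to G$ is a map and $\sigma=(\sigma_v)_{v\in V}$ is a family of permutations of $\{0,1\}^r$.

4. Take $f\ge4$ such that, with $\ell=1+\ell_1+\ell_2+\gamma+b+f$,
$$\bar q^{\,\theta f}>(\bar q-1)^{\ell+1}.\tag{2}$$

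Inequality (2) holds for all large $f$, by the choice of $\theta$. All these choices are effective.

**Definition 3.** The *monitor* $M_{\mathcal I}$ is a deterministic Büchi automaton reading the pairs $(y_t,u_t)$. It has registers $g\in G$ and $v\in V$, initially $1$ and $v_0$. It also has registers $\mathsf{new}$ and $\mathsf{old}$, initially empty, each able to hold a word of $Y^{(N+1)f}$. To *fail* means to enter an absorbing non-accepting state. The monitor works in *frames* of $\ell$ groups, each consisting of five fields.

1. **Probe** (one group). The monitor fails if some period has both $u\ne0$ and $y\ne0$, or if all periods have $u=y=0$. The frame is *marked* if $u=0$ in the first period.
2. **Command** ($\ell_1$ groups). The inputs encode a *command* $a\in\Gamma'$ and a proposal $\zeta$.
3. **Table** ($\ell_2$ groups). The outputs encode a pair $(\pi,\sigma)$. The monitor sets $g\leftarrow\pi(g,a)$. If $a\ne\mathsf{end}$, it also sets $v\leftarrow\delta(v,a,\sigma_v(\zeta))$.
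4. **Audit** ($\gamma+b$ groups). The monitor fails unless the last input of this field equals its $g$-th output.
5. **Data** ($f$ groups). The outputs form the *datum* of the frame, and the inputs form its *answer*.

After the data field of a marked frame, the datum is written to $\mathsf{new}$. Next, if $a=\mathsf{end}$, the current *round* closes, whether or not the frame is marked. At a closure the monitor fails if $\mathsf{old}$ is non-empty, $v\notin F$, and the answer differs from $\mathsf{old}$. Otherwise it copies $\mathsf{new}$ to $\mathsf{old}$, empties $\mathsf{new}$, resets $v$ to $v_0$, and is accepting for one period. It is accepting at no other time.

The states of the plant $S_{\mathcal I}$ are pairs consisting of a monitor state and a value $y\in Y$, which is the output. Under input $u$ the monitor reads $(y,u)$, and the next value of $y$ is arbitrary. The initial value of $y$ is also arbitrary. The target $Z_{\mathcal I}$ consists of the states in which the monitor is accepting. Thus, for a given pair $(E,C)$, any output sequence and any delivery sequence satisfying (A.2) determine an execution.

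We begin with the upper bounds.

**Proposition 2.** For every $\mathcal I$, no pair with one symbol enforces $Z_{\mathcal I}$, and $q^*\le\bar q$. If $\mathcal I$ has a solution, then $q^*=2$.

*Proof.* With one symbol the inputs do not depend on the outputs, so the first audit can be made to fail.

In both designs below, the packets of a probe reveal whether the current output is $0$. The controller applies $1$ if the current packet arrives and reports $y=0$, and applies $0$ otherwise. Since a group contains a delivery, no probe fails.

With the full encoder, the controller knows at the end of each group all outputs of earlier groups. It can therefore compute $g$ and pass every audit. It issues $\mathsf{end}$ in every frame and answers with the previous datum. Hence $q^*\le\bar q$.

Now suppose that $\mathcal I$ has a solution. With two symbols, one bit per group can be transmitted reliably by repetition. A datum can be written with $K=(N+1)fb$ bits. By Lemma 1, choose $w$ with $\Pr(w)\ge1-1/K$. Let $n\ge2|w|+2$ be a multiple of $2^{r|w|}$.

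Every round has $n$ frames, numbered $0,\dots,n-1$. Its commands are the letters of $w$, then a fixed letter of $\Gamma$ repeated, and finally $\mathsf{end}$. The encoder knows this schedule and sees the tables, so it knows $g$. It transmits the $g$-th audit output during the last $b$ groups of the audit, and the controller passes the test.

The controller knows which frames are marked, since marks depend only on its own inputs. If the previous round had no mark, then $\mathsf{old}$ is empty and the proposals and answers are irrelevant. Otherwise, let $i$ be the last marked frame of that round. The controller takes as its first $|w|$ proposals the successive $r$-bit blocks of $i\bmod2^{r|w|}$. Later proposals are zero.

After $|w|$ frames, the encoder uses the observed permutations to compute the set $J$ of indices $i\in[0;n-1]$ for which these proposals would leave $v$ outside $F$. By Lemma 2a,
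$$|J|=n(1-\Pr(w))\le n/K.$$
It transmits the indicator vector of $J$, followed by the previous round's data with indices in $J$. This takes at most $2n$ bits. The data fields of frames $|w|,\dots,n-2$ have room for them, since $f(n-1-|w|)\ge2n$.

In the last frame, if $i\in J$, the controller answers with datum $i$, which equals $\mathsf{old}$. If $i\notin J$, then $v\in F$, because no transition leaves $F$. Every round therefore closes without failure. Both devices need to remember at most two rounds, so the pair is symbolic. ∎

For the lower bound, fix a pair $(E,C)$ with $q\le\bar q-1$ symbols under which the monitor never fails. The pair need not be symbolic.

Call an output word *standard* if it consists of whole frames and is zero in all probe and command fields. A *loss word* $m$ has one bit per frame and describes the following deliveries:

- the last packet of every group arrives;
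- the first packet of a probe arrives exactly when the bit of its frame is $0$;
- all other packets are dropped.

These deliveries satisfy (A.2).

**Lemma 3.** In the execution given by a standard word and a loss word, a frame is marked if and only if its bit is $1$.

*Proof.* Whenever a probe packet is dropped, the controller must apply $0$. Otherwise, changing the current output to $1$ would cause a failure without changing its observations. So bit $1$ gives a mark.

Suppose that the bit is $0$ and the controller applies $0$ in the first period. The network could then drop the next $N$ packets while the outputs remain zero. All periods of the probe would have $u=y=0$, which is a failure. ∎

The next lemma shows that, after a suitable history, the commands no longer depend on which further frames are marked.

**Lemma 4.** There are a standard word $h_0$ and a loss word $m_0$ for it with the following property. Let $h$ be a standard extension of $h_0$ whose additional tables all have $\pi(g,a)=g$ for all $g,a$. Suppose that the next frame has zero outputs in its probe and command fields. Then the command of that frame is the same for all loss words extending $m_0$.

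*Proof.* For a standard word $h$, let $G(h)$ be the set of final values of $g$ over all loss words. We first show that $G(h)\ne G$. This is clear for the empty word, as $|G|\ge2$.

For non-empty $h$, keep the outputs that precede its last audit. Let the first $\gamma$ groups of that audit range over all $\bar q^{\,\gamma}$ output words, and fill its other groups with zeros. Under every loss word, packets arrive in the same $\gamma+b$ periods of this field. By (A.1), their contents depend only on the outputs. By (1), two different output words give the same delivered packets. They differ at some position $g^*\in G$. If a loss word gave $g=g^*$, the controller would apply the same final input in both cases and fail in one. Hence $g^*\notin G(h)$.

Choose $h_0$ maximizing $|G(h_0)|$, and let $m_0$ be any loss word for it. For $h$ as in the statement, $G(h)=G(h_0)$, and all extensions of $m_0$ give the same value $g_0$.

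Suppose that two extensions of $m_0$ give different commands $a\ne a'$ in the next frame. Pick $g^*\notin G(h)$. Complete that frame using the table with $\pi(g_0,a')=g^*$ and $\pi(g,a'')=g$ at all other arguments. The extension with command $a$ still attains $g_0$. Every other element of $G(h)$ is also still attained, and now $g^*$ is attained as well. This contradicts maximality. ∎

**Proposition 3.** If $\mathcal I$ has no solution, no pair with fewer than $\bar q$ symbols enforces $Z_{\mathcal I}$ with bounded gaps.

*Proof.* Such a pair never lets the monitor fail, so Lemmas 3 and 4 apply. Fix $h_0$, $m_0$ and an integer $T\ge1$, and number the frames after $h_0$ by $1,\dots,T$. For $i\in[1;T]$, let $m^i$ extend $m_0$ by the bit $1$ in frame $i$ and the bit $0$ in the other frames.

*Step 1: the outputs.* For each of the $\bar q^{\,fT}$ data sequences $(D_1,\dots,D_T)$ we construct a standard extension of $h_0$, frame by frame. Frame $t$ has datum $D_t$, zero audit outputs, and a table with $\pi(g,a)=g$. It remains to specify its permutations.

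Consider simultaneously the $T$ executions with loss words $m^1,\dots,m^T$. By Lemma 4 they have the same commands, and hence the same rounds. Let $I_1,I_2,\dots$ be the successive parts into which the rounds divide $[1;T]$.

During $I_1$, use identity permutations. During $I_{j+1}$, regard each $i\in I_j$ as a token, whose state and proposal are the values of $v$ and $\zeta$ in the execution with loss word $m^i$. All these tokens start the round at $v_0$. Choose the permutations by the sorting rule, and write the table in a fixed encoding. This is well defined, because the command field precedes the table field.

By Lemma 3, the execution with loss word $m^i$ has $\mathsf{old}=D_i$ during the round that follows the one containing $i$. Call $i$ *settled* if that following round closes by frame $T$. Let $T'$ be the number of settled indices. Let $B$ be the set of settled indices whose token is outside $F$ at that closure. Lemmas 1b and 2b, applied to each round, give
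$$|B|\ge(1-\varepsilon)T'\ge T'-\varepsilon T.\tag{3}$$
Since the monitor never fails, for every $i\in B$ the answer at that closure, under $m^i$, equals $D_i$.

*Step 2: counting.* The *transcript* of a data sequence lists the packets sent, in frames $1,\dots,T$, during the last period of each group and the first period of each probe. There are at most $(\bar q-1)^{(\ell+1)T}$ transcripts.

Because $h_0$ and $m_0$ are fixed, the transcript determines all inputs in all $T$ executions. It therefore determines the commands, rounds, proposals and answers. By induction on the frames, it also determines the permutations chosen by the sorting rule and the states of the tokens. Consequently it determines $B$, and it determines $D_i$ for every $i\in B$.

A transcript with $|B|\ge\theta T$ thus arises from at most $\bar q^{\,f(1-\theta)T}$ data sequences. By (2), all such transcripts together account for at most
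$$(\bar q-1)^{(\ell+1)T}\,\bar q^{\,f(1-\theta)T}<\bar q^{\,fT}$$
data sequences. Hence some data sequence has $|B|<(1-2\varepsilon)T$.

For this sequence, (3) gives $T-T'>\varepsilon T$. The unsettled indices lie in at most two rounds, so one round contains more than $\varepsilon T/2$ frames. The target is visited only when a round closes. Since $T$ is arbitrary, the gaps are unbounded. ∎

We can now state the main result.

**Theorem 1.** Fix $p\ge2$ and $N\ge1$, and assume (A.1) and (A.2). For finite systems with $p$ inputs and $p$ outputs, it is undecidable whether
$$q^*=2\qquad\text{or}\qquad q^*=p^{N+1},$$
even under the promise that one of these equalities holds. The same is true if $q^*$ is replaced by the least number of symbols with which an arbitrary pair enforces the target with bounded gaps.

*Proof.* The system $S_{\mathcal I}$ and its target are computable from $\mathcal I$. If $\mathcal I$ has a solution, both minima equal $2$, by Propositions 1a and 2. Otherwise both equal $\bar q$, by Propositions 1a, 2 and 3. Fact 1 completes the proof. ∎

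**Corollary 1.** In the setting of Theorem 1:

a) Every algorithm that halts on all feasible instances of Problem 1, and returns a sufficient number of symbols, returns at least $\bar q$ on some instance with $q^*=2$. Its bit rate there is at least $(N+1)\log_2p$ times the optimum.

b) There is no computable function $\Phi$ such that every instance with $q^*=2$ has a solution with fewer than $\bar q$ symbols and at most $\Phi(|X|)$ states in each machine.

*Proof.* If a) failed, comparing the returned number with $\bar q$ would decide the problem of Theorem 1. If b) failed, one could decide it by testing finitely many pairs, using Proposition 1a. ∎

Frequent losses are needed only to reach the exact upper end of the gap.

**Corollary 2.** Fix $p\ge3$ and $W\ge2$. Keep (A.1), and replace (A.2) by the condition that any $W$ successive periods contain at most one dropout. It is then undecidable whether $q^*=2$ or $p\le q^*\le p^2$, under the promise that one of these holds.

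*Proof.* Use the construction for $N=1$, with $f\ge W$. Propositions 1a and 2 remain valid. For the lower bound, suppose that $q\le p-1$. Let a loss word now drop only the first probe packet of each frame with bit $1$. These delivery sequences, and the variant used in Lemma 3, are allowed because a frame is longer than $W$ periods.

The two packets of a group take at most $(p-1)^2\le\bar q-1$ values together. The counts in Lemma 4 and Proposition 3 therefore still hold when all packets are included. The rest of those proofs is unchanged. ∎

## 6 Encoders with Side Information

We now relax (A.1) and keep (A.2). An *acknowledged* encoder also knows $d_0,\dots,d_{t-1}$ when it chooses $c_t$. An *input-aware* encoder instead knows $u_0,\dots,u_{t-1}$, as may happen when the sensor and the actuator are at the same location. Let $q^{\mathrm{ack}}$ and $q^{\mathrm{in}}$ be the corresponding minima in Problem 1.

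The use of control actions as implicit feedback to the encoder is well known [4, 24, 25]. In our setting the specification may prevent the inputs from revealing the dropouts. The construction below does not need them to, because the two devices agree on a substitute history of deliveries. Part a) of the theorem is a direct consequence of known results.

**Theorem 2.** For every finite system and target:

a) $q^{\mathrm{ack}}$ is computable, together with an optimal symbolic pair when it is finite;

b) $q^{\mathrm{ack}}\le q^{\mathrm{in}}\le(q^{\mathrm{ack}})^{(N+1)^2}$, and in the feasible case a symbolic input-aware pair meeting the upper bound is computable.

In particular, $\log_2q^{\mathrm{in}}$ can be approximated within a factor $(N+1)^2$.

*Proof.* a) A controller knows the delivery sequence, so the proof of Proposition 1b also covers acknowledged encoders. It therefore suffices to examine $q\le\bar q$. An acknowledged encoder knows everything the controller has received. For each $q$, the problem is a finite game to which Fact 3 applies.

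b) An acknowledged encoder can compute the inputs by running a copy of the controller. This gives the first inequality.

For the second, let $(E,C)$ be a symbolic acknowledged pair with $q$ symbols that enforces $Z$. Consider an execution of the new pair to be constructed. Call a delivery word of length $t+1$ *consistent* if $(E,C)$, run on that word and on the actual outputs $y_0,\dots,y_t$, produces the actual inputs $u_0,\dots,u_t$.

We define delivery words $\rho_t$ recursively. Let $\rho_{-1}$ be empty, and leave $\rho_t$ undefined for $t<-1$. For $t\ge0$ and $j\in[0;N]$, let $c_t^j$ be the packet that $E$ would send at time $t$ after the deliveries $\rho_{t-1-j}0^j$. If that word is undefined, use a fixed symbol. Put $\mathbf c_t=(c_t^0,\dots,c_t^N)$. Once $u_t$ is known, set
$$\rho_t=\rho_{t-1-j}\,0^j\,1$$
for the least $j\in[0;N]$ that makes this word defined and consistent. If there is no such $j$, leave $\rho_t$ undefined.

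The new encoder can compute all these objects. It sends $(\mathbf c_{t-N},\dots,\mathbf c_t)$, padded at the start, which requires $q^{(N+1)^2}$ symbols.

By induction, each packet delivered along a candidate word $\rho_{t-1-j}0^j1$ is a known component of one of $\mathbf c_0,\dots,\mathbf c_t$. Consistency can be tested by running $C$ on these packets. Thus $\rho_t$, and the state of $C$ along it, are determined by $\mathbf c_0,\dots,\mathbf c_t$ and $u_0,\dots,u_t$.

At time $t$, let $s<t$ be the time of the last actual delivery, or $-1$ if there was none. Put $j=t-1-s\le N$. The new controller knows $\mathbf c_0,\dots,\mathbf c_s$ and its own inputs, so it can compute $\rho_s$. It applies the input that $C$ would apply at the end of $\rho_s0^jd_t$. If $d_t=1$, the required symbol $c_t^j$ is in the packet just received.

We claim that $\rho_s$ is always defined and that $\rho_s0^jd_t$ is consistent. This follows by induction on $t$. The choice of $u_t$ extends consistency by one period, and when $d_t=1$ the resulting word is a consistent candidate for $\rho_t$.

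There are therefore arbitrarily long consistent words satisfying (A.2). Their prefixes are also consistent, so König's lemma gives an infinite delivery sequence satisfying (A.2) along which $(E,C)$ produces the actual inputs from the actual outputs. The actual state run is thus a state run under $(E,C)$, and it visits $Z$ infinitely often.

Finite memory suffices. The encoder keeps the states of $E$ and $C$, and a consistency flag, for each of the $N+1$ words $\rho_{t-1-j}0^j$. The controller keeps the corresponding states of $C$ and flags, and brings them up to date at each delivery. Both also keep buffers of at most $N+1$ recent inputs and vectors $\mathbf c_t$. ∎

## 7 Application to a Scalar Linear Plant

Theorem 1 does not require complicated physical dynamics. Fix $p\ge2$ and $N\ge1$, and consider the stable plant
$$\dot x=-x+u+e,\qquad x(0)\in[0,p-1],\qquad |e|\le2(p-1),\tag{4}$$
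where $e$ is a measurable disturbance. The sampling time is $\tau=\ln2$, and an input from $U=[0;p-1]$ is held during each period. The output $y_t$ is the element of $Y=[0;p-1]$ nearest to $x(t\tau)$, with ties rounded down.

The specification is a deterministic Büchi automaton $M$ over $Y\times U$. Let $q^*(M)$ be the least number of symbols with which a symbolic pair, under (A.1) and (A.2), makes $M$ accept every closed-loop sequence $(y_t,u_t)$.

**Theorem 3.** For the fixed plant (4), it is undecidable whether $q^*(M)=2$ or $q^*(M)=p^{N+1}$, under the promise that one of these equalities holds.

*Proof.* If $e$ has the constant value $e_t$ during period $t$, then
$$x((t+1)\tau)=\tfrac12\big(x(t\tau)+u_t+e_t\big).$$
Fix a pair, a delivery sequence and any sequence $(y_t)$ in $Y$, and compute the resulting inputs $(u_t)$. The disturbance $e_t=2y_{t+1}-y_t-u_t$ is admissible. With $x(0)=y_0$, it gives $x(t\tau)=y_t$ for all $t$.

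Every output sequence can therefore occur. Consequently (4) and $S_{\mathcal I}$ have the same closed-loop sequences $(y_t,u_t)$ under every pair. Take $M=M_{\mathcal I}$ and apply the proof of Theorem 1. ∎

For example, with a 12-bit sensor and at most three successive dropouts, no algorithm separates the specifications that need 1 bit per packet from those that need 48. The lower bound uses only sampled states that equal their quantized values, so it does not depend on behavior at quantization boundaries.

## 8 Conclusions

For finite plants with recurrence tasks, unacknowledged dropouts and encoders that see only the outputs, no terminating design algorithm has a better worst-case bandwidth ratio than sending the last $N+1$ measurements uncompressed. Giving the encoder the applied inputs makes the bandwidth approximable within a factor independent of the sensor resolution. With acknowledgements, the minimum is computable.

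The reduction uses both the recurrence requirement and the fact that the encoder cannot observe the state of the monitor. It does not settle approximability for pure safety specifications, such as the transition systems of [1]. It also does not cover a fully measured state with a specification on that state alone, or designs allowed both unbounded memory and unbounded gaps. The best possible factor in Theorem 2 is not determined here.

## Appendix

The proofs use the following published results.

**Fact 1** (Post [26]). A PCP instance consists of a finite alphabet $\Gamma_0$ and two morphisms $\varphi_1,\varphi_2:\Gamma_0^*\to\{0,1\}^*$. A solution is a non-empty word $w$ with $\varphi_1(w)=\varphi_2(w)$. It is undecidable whether an instance has a solution.

**Fact 2** (Harris [27]). If $\phi:\{0,1\}^r\to\mathbb R$ is nondecreasing and $\psi:\{0,1\}^r\to\mathbb R$ is nonincreasing, then $\mathbb E[\phi\psi]\le\mathbb E[\phi]\,\mathbb E[\psi]$ under the uniform distribution.

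**Fact 3** (hierarchical synthesis [9, 10, 11]). Consider a game on a finite graph, with an $\omega$-regular winning condition, in which two cooperating players and an environment move in a fixed cyclic order. Each player observes a fixed function of the current vertex and remembers its observations. Suppose that the observation of the first player determines that of the second. Then it is decidable whether the players have a joint winning strategy. If they do, a finite-state one exists and can be computed. A single player with partial observation is a special case.
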